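# How Far Can Shrinkage Go on the Manifold of Symmetric Positive-Definite Matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n\ge 3$ observations are drawn from each of $p$ Log-Normal distributions on the manifold of $N\times N$ symmetric positive-definite matrices, and that all means and covariance matrices are unknown. Yang, Doss and Vemuri gave an estimator that is asymptotically optimal, as $p\to\infty$, within a parametric family of linear shrinkage rules. We obtain optimality within an infinite-dimensional class of rules, under weaker assumptions. For bounded parameters we identify the largest convex class, containing the conjugate Bayes rules, for which such a theorem can hold. The answer changes at $n=N(N+1)/2$. Above this value, the best of all separable rules can be matched with regret of order $1/p$, up to logarithmic factors. At or below it, the minimax regret is bounded away from zero, even for the means alone. For diffusion tensors, seven observations per voxel are necessary and sufficient.

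## 1 Introduction

A diffusion tensor imaging study records a $3\times3$ symmetric positive-definite (SPD) matrix at each of $p$ voxels for each of $n$ subjects. Usually $p$ is very large and $n$ is small. The voxelwise sample Fréchet mean and sample covariance are then noisy, and it pays to combine information across voxels.

The standard way to do so goes back to James and Stein (1961). One chooses a family of shrinkage rules and tunes it, for instance by minimizing Stein's unbiased risk estimate (SURE; Stein 1981). Xie, Kou and Brown (2012) proved that this is asymptotically optimal within the family for heteroscedastic normal means. Yang and Vemuri (2019) carried the method to SPD matrices with known covariances, and Yang, Doss and Vemuri (2020), henceforth YDV, allowed unknown covariances. McCormack and Hoff (2022) studied geodesic shrinkage in more general spaces.

A more demanding benchmark, due to Robbins (1951), is the best *separable* rule, that is, the best function of the data from a single unit. With known covariances it is attained at a nearly parametric rate by nonparametric maximum likelihood (Jiang and Zhang 2009; see Soloff, Guntuboyina and Sen 2021 for the multivariate heteroscedastic problem). Ghosh et al. (2025) obtain comparable empirical Bayes rates by minimizing SURE. Unknown scalar variances are treated by Gu and Koenker (2017), Banerjee et al. (2020) and Zhao and Sugasawa (2026). Pensky (1999) gave a pointwise asymptotically optimal empirical Bayes estimator of a Wishart scale matrix. Ignatiadis et al. (2023) need no noise model and, for scalar means, match the Bayes rule based on $n-1$ replicates.

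To our knowledge, it has not been determined what is attainable when every unit has its own unknown mean vector and covariance matrix. This case has an obstruction that the scalar case lacks: replication need not identify the Bayes rule. With $q=N(N+1)/2$, we prove the following.

1. An estimator defined by a convex quadratic program is asymptotically at least as good as the YDV estimator, and as every rule in an infinite-dimensional class. The assumptions are weaker than those of YDV (Theorem 2).
2. For bounded parameters, the closure of this class cannot be enlarged, whatever estimator is used (Theorem 3).
3. Robbins' benchmark is attainable if and only if $n>q$, and then at the rate $1/p$ up to logarithms (Theorem 4).

Section 2 sets up the model. Section 3 states the results, Section 4 gives two examples, and Section 5 lists what remains open. The proofs are in the supplement.

## 2 Preliminaries

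### 2.1 The Log-Normal Model on $P_N$

Let $P_N$ be the set of $N\times N$ SPD matrices. Write $\widetilde X\in\mathbb R^q$ for the coordinates of $\log X$ in an orthonormal basis of $\mathrm{Sym}(N)$. The Log-Euclidean distance is $d_{\rm LE}(X,Y)=\|\widetilde X-\widetilde Y\|$ (Arsigny et al. 2007), and $X\sim{\rm LN}(M,\Sigma)$ means $\widetilde X\sim N(\widetilde M,\Sigma)$ (Schwartzman 2016). We observe independent
$$X_{ij}\sim{\rm LN}(M_i,\Sigma_i),\qquad i\le p,\ j\le n,$$
with $N$ and $n\ge3$ fixed.

Put $Z_i=(\widetilde X_{i1},\dots,\widetilde X_{in})\in\mathbb R^{q\times n}$ and $\theta_i=(\widetilde M_i,\Sigma_i)$. A generic parameter $\theta=(m,\Sigma)$ lies in $\Theta=\mathbb R^q\times P_q$, an open subset of $\mathcal E=\mathbb R^q\times\mathrm{Sym}(q)$. Unsubscripted norms and inner products are Euclidean or Frobenius. The loss is that of YDV,
$$L(\hat{\boldsymbol\theta})=\frac1p\sum_i d^2_{\rm LE}(\widehat M_i,M_i)+\frac1p\sum_i\|\widehat\Sigma_i-\Sigma_i\|^2=\frac1p\sum_i\|\hat\theta_i-\theta_i\|^2,$$
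and the risk is $R=EL$. The $\theta_i$ are not random. We call the sequence $(\theta_i)$ *bounded* if it lies in one of the compact convex sets
$$K_B=\{(m,\Sigma):\|m\|\le B,\ B^{-1}I\preceq\Sigma\preceq BI\},\qquad B\ge2.$$
For $z=(y_1,\dots,y_n)$ we write $x=n^{-1}\sum_jy_j$ and $S=\sum_j(y_j-x)(y_j-x)^T$.

### 2.2 Bayesian Formulation

A *rule* is a Borel map $\delta:\mathbb R^{q\times n}\to\mathcal E$, identified with the estimator $\hat\theta_i=\delta(Z_i)$. The unbiased rule $\delta^u=(x,S/(n-1))$ satisfies
$$E_\theta\|\delta^u-\theta\|^2=\frac{\operatorname{tr}\Sigma}{n}+\frac{\operatorname{tr}(\Sigma^2)+(\operatorname{tr}\Sigma)^2}{n-1}.\tag{1}$$

For a prior $G$ on the closure $\bar\Theta$, let $P_G$ be the marginal law of $Z$, let $r(\delta,G)$ be the Bayes risk of $\delta$, and let $r(G)=\inf_\delta r(\delta,G)$. For $\theta\in\Theta$ let $f_\theta$ be the density of $Z$. For a signed measure $\sigma$ on $\Theta$ put $f_\sigma=\int f_\theta\,d\sigma$ and $F_\sigma=\int\theta f_\theta\,d\sigma$. A prior $G$ on $\Theta$ with finite second moment has Bayes rule $\delta_G=F_G/f_G$. If $G_p$ is the empirical distribution of $\theta_1,\dots,\theta_p$, then
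$$R(\delta)=r(\delta,G_p),\qquad r(\delta,G)-r(G)=\int\|\delta-\delta_G\|^2f_G.\tag{2}$$

The conjugate prior $m\mid\Sigma\sim N(\mu,\Sigma/\lambda)$, $\Sigma\sim\text{Inv-Wishart}(\Psi,\nu)$, with $\nu>q+1$, has posterior mean
$$\left(\frac{nx+\lambda\mu}{n+\lambda},\ \frac{\Psi+S+\frac{n\lambda}{n+\lambda}(x-\mu)(x-\mu)^T}{\nu+n-q-1}\right).\tag{3}$$

## 3 Nonlinear Shrinkage Estimators for Log-Normal Distributions

### 3.1 The Linear Shrinkage Estimator

YDV consider the rules $\big((nx+\lambda\mu)/(n+\lambda),\ (\Psi+S)/(\nu+n-q-2)\big)$. These rules and the maximum likelihood estimator belong to
$$\mathcal L=\big\{(a_1x+b_1,\ a_2S/(n-1)+b_2):\ a_1,a_2\in[0,1],\ (b_1,b_2)\in\mathcal E\big\}.$$
Their Theorem 4 assumes that the averages of $(\operatorname{tr}\Sigma_i)^4$, $\widetilde M_i^T\Sigma_i\widetilde M_i$ and $\|\log M_i\|^{2+\epsilon}$ stay bounded, for some $\epsilon>0$. It states that the SURE-tuned rule $\hat{\boldsymbol\theta}$ then satisfies
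$$\limsup_{p\to\infty}\,[R(\hat{\boldsymbol\theta})-R(\delta)]\le0\tag{4}$$
for each $\delta$ in their family.

### 3.2 Stein Rules and Their SURE

For a smooth map $\psi=(\psi_1,\dots,\psi_n):\mathbb R^{q\times n}\to\mathbb R^{q\times n}$, define the *Stein rule*
$$T\psi=\Big(\sum_j\psi_j,\ \operatorname{sym}\sum_j\frac{\partial\psi_j}{\partial y_j}\Big),\qquad \operatorname{sym}A=\tfrac12(A+A^T).$$
If $\psi$ and its first derivatives grow at most polynomially, Stein's identity applied to each $y_j$ gives
$$E_\theta\langle Z,\psi(Z)\rangle=E_\theta\langle\theta,T\psi(Z)\rangle,\qquad\theta\in\bar\Theta.\tag{5}$$
So the cross term in the risk of $T\psi$ can be estimated without knowing $\Sigma$.

We use three classes of rules.

* A Stein rule $T\psi$ is *moderate* if $\|\psi(z)\|\le C(1+\|z\|)(1+\operatorname{tr}S)$ for some $C$. Every rule in $\mathcal L$ is moderate (Section S.1).
* $\mathcal F$ is the class of all rules if $n>q$. If $n\le q$, it is the class of all rules that depend only on $y_1,\dots,y_{n-2}$.
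* Let $\gamma_b=f_{(0,bI)}$. The class $\mathcal S$ consists of the rules of polynomial growth that, for every $b>0$, are limits in $L^2(\gamma_b)$ of Stein rules $T\psi$ with $\psi$ in the Schwartz space. It is a linear space that contains $\mathcal L$ and the rules (3).

We minimize SURE over a linear expansion, as Blu and Luisier (2007) and Raphan and Simoncelli (2011) do for known noise. Let $\psi^{(1)},\psi^{(2)},\dots$ list the products of a Hermite function on $\mathbb R^{q\times n}$ and a coordinate matrix. Put
$$g_l=T\psi^{(l)},\qquad u_l(z)=\langle z,\psi^{(l)}(z)\rangle-\langle\delta^u(z),g_l(z)\rangle,$$
and scale $\psi^{(l)}$ so that $\|g_l\|\le1$ and $|u_l|\le1$ everywhere. For $k=\lfloor p^{1/6}\rfloor$ and $c\in\mathbb R^k$, let $\delta^c=\delta^u+\sum_lc_lg_l$ and
$${\rm SURE}(c)=\frac1p\sum_{i=1}^p\Big\{\Big\|\sum_lc_lg_l(Z_i)\Big\|^2-2\sum_lc_lu_l(Z_i)\Big\}.$$
Let $\hat c$ minimize this convex quadratic over $\|c\|\le k$. Our estimator is $\hat\theta_i^{\rm S}=\delta^{\hat c}(Z_i)$. To obtain positive-definite covariance estimates, project onto the semidefinite cone and add $I/p$. This does not affect Theorem 2.

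**Theorem 1.** *For all $p$ and all parameter values,*
$$E\sup_{\|c\|\le k}\big|{\rm SURE}(c)-\{L(\delta^c)-L(\delta^u)\}\big|\le3p^{-1/4}\{1+R(\delta^u)\}^{1/2}.$$

**Theorem 2.** *Assume that*

*(i) $\lim_{a\to\infty}\limsup_p\,p^{-1}\sum_{i\le p}(\operatorname{tr}\Sigma_i)^2\,1\{\operatorname{tr}\Sigma_i>a\}=0$,*

*(ii) $\lim_{a\to\infty}\limsup_p\,p^{-1}\#\{i\le p:\|\log M_i\|>a\}=0$.*

*Then the following statements hold.*

*(a) $\limsup_p\,[R(\hat{\boldsymbol\theta}^{\rm S})-E\inf_{\delta\in\mathcal L}L(\delta)]\le0$.*

*(b) $\hat{\boldsymbol\theta}^{\rm S}$ satisfies (4) for every moderate Stein rule and every continuous rule in $\mathcal F$.*

*(c) If also*

*(iii) $\lim_{a\to\infty}\limsup_p\,p^{-1}\#\{i\le p:\|\Sigma_i^{-1}\|>a\}=0$,*

*then $\limsup_p\,[R(\hat{\boldsymbol\theta}^{\rm S})-\inf_{\delta\in\mathcal F}R(\delta)]\le0$.*

*(d) If $(\theta_i)$ is bounded, then $\hat{\boldsymbol\theta}^{\rm S}$ satisfies (4) for every $\delta\in\mathcal S$.*

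Conditions (i) and (ii) follow from those of YDV. A bounded moment of order $2+\epsilon$ of $\operatorname{tr}\Sigma_i$ suffices in place of the fourth, and the means need no moments. In (a) the infimum is inside the expectation, so the comparison covers every data-driven choice of hyperparameters, including the YDV estimator.

### 3.3 The Largest Comparison Class

Call a rule *regular* if it has polynomial growth and depends only on the sufficient statistic $(x,S)$. Call a class of rules *attainable* if a single sequence of estimators satisfies (4) for every rule in the class and every bounded $(\theta_i)$. The estimators may use the data in any way.

**Theorem 3.** *A convex class of regular rules that contains the rules (3) is attainable if and only if it is contained in $\mathcal S$. The class $\mathcal S$ contains every regular rule if and only if $n>q$.*

The proof gives more. For each regular $\delta\notin\mathcal S$ there are a rule $\delta_0$ of the form (3) and a weight $\omega\in(0,1]$ such that even the pair $\{\delta_0,(1-\omega)\delta_0+\omega\delta\}$ is not attainable.

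### 3.4 Tweedie's Formula and the Minimax Regret

The density of $Z$ is
$$f_\theta(x,S)=\det(2\pi\Sigma)^{-n/2}\exp\big\{-\tfrac n2(x-m)^T\Sigma^{-1}(x-m)-\tfrac12\operatorname{tr}(\Sigma^{-1}S)\big\},\tag{6}$$
and this expression is an entire function of $(x,S)$. Let $\partial_S$ be the gradient on $\mathrm{Sym}(q)$ and let $\operatorname{adj}$ denote the adjugate. Define
$$D=\big(n^{-1}\operatorname{adj}(-2\partial_S)\nabla_x,\ \operatorname{adj}(-2\partial_S)\big),$$
$$\mathcal I\phi(x,S)=(2\pi)^{-q}\int_{\mathbb R^q}\int_{\mathbb R^q}\phi(x,S+uu^T+vv^T)\,du\,dv.$$
From (6), $Df_\theta=(m-x,\Sigma)f_\theta/\det\Sigma$ and $\mathcal If_\theta=(\det\Sigma)f_\theta$. Hence, for compactly supported $G$,
$$F_G=(x,0)f_G+\mathcal IDf_G.\tag{7}$$
Dividing by $f_G$ gives a Tweedie formula for the mean and the covariance matrix together. Zhao and Sugasawa (2026) give a nonlocal formula in the scalar case.

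Formula (7) uses $f_G$ at matrices $S$ of full rank, and such matrices are observed only when $n>q$. The next theorem shows that no method avoids this restriction. Let
$$\mathcal R_p(B)=\inf_{\hat{\boldsymbol\theta}}\ \sup_{\theta_1,\dots,\theta_p\in K_B}\Big[R(\hat{\boldsymbol\theta})-\inf_\delta R(\delta)\Big],$$
where $\delta$ ranges over all rules.

**Theorem 4.** *There are $c,C>0$, depending only on $n$ and $N$, such that the following hold for all $B\ge2$ and $p\ge3$.*

*(a) If $n\le q$, then $\mathcal R_p(B)\ge c$. The same holds when the loss is replaced by either one of its two terms.*

*(b) If $n>q$, then*
$$\frac cp\le\mathcal R_p(B)\le\frac{(B\log p)^C}{p}.$$
*The upper bound is attained by $\hat\theta_i=\delta_{\widehat G}(Z_i)$, where $\widehat G$ maximizes $\prod_if_G(Z_i)$ over all priors $G$ on $K_B$.*

Since the bound is polynomial in $B$, one may take $B=2\log p$. The estimator then needs no knowledge of the parameter range, and its regret is $p^{-1}(\log p)^{O(1)}$ along every bounded sequence.

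## 4 Examples

**The gain over linear shrinkage is unbounded.** Let $\Sigma_i=I$ and $\widetilde M_i=(-1)^iae_1$, with $a>0$ and $e_1$ the first coordinate vector. By (9) below, every data-driven choice from $\mathcal L$ has limiting risk at least
$$\min_{a_1}\{a_1^2q/n+(1-a_1)^2a^2\}=\frac{a^2q}{na^2+q}.$$
The rule $(a\operatorname{sign}(e_1^Ty_1)e_1,I)$ lies in $\mathcal F$, so Theorem 2(c) gives $\limsup R(\hat{\boldsymbol\theta}^{\rm S})\le2a^2e^{-a^2/2}$. For $N=3$, $n=6$ and $a=5$, the two bounds are about $0.96$ and $0.0002$.

**Condition (iii) cannot be dropped from Theorem 2(c).** Let $N\ge2$, $\Sigma_i=\operatorname{diag}(1,i^{-6},1,\dots,1)$ and $\widetilde M_i=(s_i,1/i,0,\dots,0)$ with $s_i=\pm1$. The second coordinate of $y_1$ reveals $i$ with probability tending to one. A rule built from the sequence $(s_i)$ therefore has risk tending to zero. Averaged over independent fair signs, however, every estimator pays at least the positive Bayes risk of estimating one sign from $n$ observations.

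## 5 Discussion and Conclusions

The optimality theorem of YDV extends from linear shrinkage to the rules whose risk can be estimated through (5). By Theorem 3, it extends no further than their closure. When $n>N(N+1)/2$ this closure imposes no restriction. For smaller $n$ it does, but the cost is at most two observations per unit.

Several questions remain open. The exponent $C$ in our proof of Theorem 4 is large, and we have not determined its best value. That rate is proved for the likelihood estimator and not for $\hat{\boldsymbol\theta}^{\rm S}$. For $n\le q$ we have no rate relative to $\mathcal S$. We have also not studied numerical performance.

---

# Supplement

## S.1 Examples of Stein Rules

Let $a$ take values in $\mathbb R^q$ and $A$ in $\mathrm{Sym}(q)$, both smooth.

**(E1)** Suppose that $a$ and $A$ depend only on $x$. Take
$$\psi_j=\frac an+\frac{(A-n^{-1}\partial a/\partial x)(y_j-x)}{n-1}.$$
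Since $\sum_j(y_j-x)=0$, we get $T\psi=(a,A)$.

**(E2)** Direct differentiation gives
$$\sum_j\frac{\partial[S(y_j-x)]}{\partial y_j}=(\operatorname{tr}S)I+nS,\qquad\sum_j\frac{\partial[(\operatorname{tr}S)(y_j-x)]}{\partial y_j}=(n-1)(\operatorname{tr}S)I+2S.$$
So $\psi_j=\{(n-1)S-(\operatorname{tr}S)I\}(y_j-x)$ has $T\psi=(0,(n+1)(n-2)S)$.

**(E3)** Suppose that $a$ and $A$ depend only on $y_1,\dots,y_{n-2}$. Take $\psi_{n-1}=-\frac12A(y_n-y_{n-1})$, $\psi_n=a-\psi_{n-1}$, and all other $\psi_j=0$. Then $T\psi=(a,A)$. This is the hold-out idea used by Ignatiadis et al. (2023), with two observations held out.

By (E1) and (E2), the rules in $\mathcal L$ are moderate, and the rules (3) equal $T\psi$ with polynomial $\psi$.

Let $\chi_\rho(z)=\chi_1(z/\rho)$, where $\chi_1$ is smooth, equals one for $\|z\|\le1$, and vanishes for $\|z\|\ge2$. Then
$$\|T(\chi_\rho\psi)-\chi_\rho T\psi\|\le C\rho^{-1}\|\psi\|\,1\{\rho\le\|z\|\le2\rho\}.\tag{8}$$
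Letting $\rho\to\infty$ shows that $T\psi\in\mathcal S$ for every polynomial $\psi$.

## S.2 Proofs of Theorems 1 and 2

Let $\mathcal T_G$ be the closure in $L^2(P_G)$ of the rules $T\psi$ with $\psi$ in the Schwartz space. The Hermite functions span a dense subspace of that space, so the $g_l$ span a dense subspace of $\mathcal T_G$.

**Lemma 1.** *Let $G$ be a prior on $\bar\Theta$ with $\int(\operatorname{tr}\Sigma)^2dG<\infty$. If $n>q$, then $\mathcal T_G=L^2(P_G)$. For any $n\ge3$, if $r(\delta,G)<\infty$ and $\delta$ is moderate or belongs to $\mathcal F$, then $\delta-\delta^u\in\mathcal T_G$.*

*Proof.* Let $n>q$ and $h\perp\mathcal T_G$. For $t=(t_1,\dots,t_n)$ put $(\hat h_1,\hat h_2)(t)=\int e^{i\langle t,z\rangle}h\,dP_G$. Test $h$ against $T\psi$, where $\psi_j=ve^{i\langle t,z\rangle}$ with $v\in\mathbb R^q$ and the other columns vanish. This is allowed by (8). We obtain $\hat h_1(t)+i\hat h_2(t)t_j=0$ for every $j$, and so $\hat h_2(t)(t_j-t_1)=0$. The differences $t_j-t_1$ span $\mathbb R^q$ for a dense set of $t$. By continuity $\hat h_2=0$, hence $\hat h_1=0$, and so $h=0$.

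For the second claim, (1) shows that $\delta-\delta^u\in L^2(P_G)$. If $\delta$ is moderate, so is $\delta-\delta^u$. The right side of (8) is then at most $C(1+\operatorname{tr}S)1\{\|z\|\ge\rho\}$ for $\rho\ge1$, which tends to zero in $L^2(P_G)$.

It remains to treat $\delta\in\mathcal F$ with $n\le q$. The rule $(y_1,0)$ has finite Bayes risk, so $\delta-(y_1,0)$ is a square-integrable function of $y_1,\dots,y_{n-2}$. Approximate it in $L^2(P_G)$ by smooth compactly supported functions $g$ of these variables. Each $(y_1,0)+g$ is moderate by (E3), and the previous case applies. ∎

**Lemma 2.** *For any number of observations per unit, if $G_l\to G$ weakly on $\Theta$, then $\liminf r(G_l)\ge r(G)$.*

*Proof.* For a finite nonzero measure $\pi$ on $\Theta$, put
$$V(\pi)=\inf_a\int\|a-\theta\|^2d\pi=\frac{\iint\|\theta-\theta'\|^2\,d\pi\,d\pi}{2\pi(\Theta)}.$$
Then $r(G)=\int V(f_\theta(z)G(d\theta))\,dz$. Let $\chi\in C_c(\Theta)$ satisfy $0\le\chi\le1$ and $\int\chi\,dG>0$. For each $z$,
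$$V(f_\theta(z)G_l)\ge V(\chi f_\theta(z)G_l)\to V(\chi f_\theta(z)G).$$
Let $\chi\uparrow1$ at each $z$ with $f_G(z)<\infty$, and apply Fatou's lemma in $z$. ∎

**Proof of Theorem 1.** The expression inside the absolute value equals $2\sum_lc_l\,p^{-1}\sum_i\xi_{il}$, where
$$\xi_{il}=\langle\theta_i-\delta^u(Z_i),g_l(Z_i)\rangle-u_l(Z_i).$$
These variables are independent in $i$ and have mean zero by (5). Also $p^{-1}\sum_iE\xi_{il}^2\le2+2R(\delta^u)$. By Cauchy–Schwarz, the expected supremum is at most $2k\{k(2+2R(\delta^u))/p\}^{1/2}$. Now use $k\le p^{1/6}$. ∎

**Proof of Theorem 2.** By (i) and (ii), the sequence $G_p$ is tight on $\bar\Theta$. It suffices to prove each claim along subsequences on which $G_p\to G$ weakly. By (i) and (1), $R(\delta^u)\to r(\delta^u,G)<\infty$.

Fix a finitely supported $c$. Theorem 1 gives $R(\hat{\boldsymbol\theta}^{\rm S})\le R(\delta^c)+o(1)$. By (5), $R(\delta^c)-R(\delta^u)$ is the integral of a bounded continuous function under $P_{G_p}$, so $R(\delta^c)\to r(\delta^c,G)$. Therefore
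$$\limsup R(\hat{\boldsymbol\theta}^{\rm S})\le r_*:=\inf_{g\in\mathcal T_G}r(\delta^u+g,G).$$
By Lemma 1, $r_*\le r(\delta,G)$ whenever $\delta$ is moderate or belongs to $\mathcal F$.

(a) The joint law of $(\theta,Z)$ under $G_p$ converges weakly to its law $\pi$ under $G$. Let $\pi_p$ be the empirical distribution of the pairs $(\theta_i,Z_i)$. Hoeffding's inequality and the Borel–Cantelli lemma, applied to a countable convergence-determining class, give $\pi_p\to\pi$ almost surely.

Fix such an outcome. Take any further subsequence and any $\delta_p\in\mathcal L$ for which $L(\delta_p)=\int\|\delta_p-\theta\|^2d\pi_p$ has a finite limit. The slopes of $\delta_p$ lie in $[0,1]$ and the $\pi_p$ are tight, so the intercepts are bounded. Passing to another subsequence, $\delta_p\to\delta\in\mathcal L$ locally uniformly, and hence $\lim L(\delta_p)\ge r(\delta,G)$. Fatou's lemma now gives
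$$\liminf E\inf_{\delta\in\mathcal L}L(\delta)\ge\inf_{\delta\in\mathcal L}r(\delta,G)\ge r_*.\tag{9}$$

(b) For continuous $\delta$, the portmanteau theorem gives $\liminf r(\delta,G_p)\ge r(\delta,G)\ge r_*$.

(c) Under (iii), $G_p\to G$ weakly on $\Theta$. Lemma 2, with $n$ or $n-2$ observations, gives $\liminf\inf_{\mathcal F}r(\delta,G_p)\ge\inf_{\mathcal F}r(\delta,G)\ge r_*$.

(d) If all $\theta_i\in K_B$, then $f_G/\gamma_{2B}$ is bounded. Thus $\delta-\delta^u\in\mathcal S\subset\mathcal T_G$ and $r_*\le r(\delta,G)$. The risk function of $\delta$ is continuous on $K_B$, so $R(\delta)\to r(\delta,G)$. ∎

## S.3 Proofs of Theorem 3 and Theorem 4(a)

We construct perturbations of a prior that change its Bayes rule and leave the law of the data unchanged. We have
$$E_\theta e^{\langle t,Z\rangle}=e^{\langle\theta,\tau(t)\rangle},\qquad\tau(t)=\Big(\sum_jt_j,\ \tfrac12\sum_jt_jt_j^T\Big).$$
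Call a polynomial $\Phi$ on $\mathcal E$ *null* if $\Phi\circ\tau=0$. Differentiating this identity in $t_j$ shows that $Q=(Q_1,Q_2)=(\nabla\Phi)\circ\tau$ satisfies
$$Q_1(t)+Q_2(t)t_j=0,\qquad j=1,\dots,n.\tag{10}$$

Let $\mathcal O$ be the group of orthogonal $n\times n$ matrices that fix the vector $\mathbf 1$ of ones. It acts on $z$ and $t$ from the right and preserves $(x,S)$. Choose an $n\times(n-1)$ matrix $E_0$ whose columns are orthonormal and orthogonal to $\mathbf 1$, and use the coordinates $u=t\mathbf 1$, $W=tE_0$. Then $\mathcal O$ fixes $u$ and acts on $W$ as $O(n-1)$. At the point $(u,U)=\tau(t)$,
$$2U-uu^T/n=WW^T.\tag{11}$$

**Lemma 3.** *Let $\Phi$ be null, let $Q=(\nabla\Phi)\circ\tau$, and let $\chi\in C_c^\infty(\Theta)$. Put $\sigma=\Phi(-\partial_\theta)\chi\,d\theta$. Then $f_\sigma=0$, $\sigma(\Theta)=0$, and*
$$F_\sigma=\int Q(-\partial_z)f_\theta\;\chi(\theta)\,d\theta.$$
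*Moreover, $\int\langle T\psi,F_\sigma\rangle\,dz=0$ for every polynomial or Schwartz $\psi$.*

*Proof.* Put $\hat\chi(\tau)=\int e^{\langle\theta,\tau\rangle}\chi\,d\theta$. Integration by parts gives $\int e^{\langle\theta,\tau\rangle}d\sigma=\Phi(\tau)\hat\chi(\tau)$. The Laplace transforms of $f_\sigma$ and $F_\sigma$ at $t$ are this function and its gradient, evaluated at $\tau(t)$. They equal $0$ and $Q(t)\hat\chi(\tau(t))$. Uniqueness of the Laplace transform gives the first assertions. The last follows by integrating (5) against $\sigma$. ∎

The key step is a converse to (10). Its proof uses the first fundamental theorem for the orthogonal group (Weyl 1939): a polynomial in a real matrix $V$ that is invariant under $V\mapsto VO$ for all orthogonal $O$ is a polynomial in $VV^T$.

**Lemma 4.** *Let $n\le q$. Every $\mathcal O$-invariant polynomial map $Q:\mathbb R^{q\times n}\to\mathcal E$ satisfying (10) equals $(\nabla\Phi)\circ\tau$ for some null $\Phi$.*

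*Proof.* Let $\mathcal N_l$ be the finite-dimensional space of polynomial maps $A:\mathbb R^{q\times(n-1)}\to\mathrm{Sym}(q)$ that are homogeneous of degree $l$, are $O(n-1)$-invariant, and satisfy $A(W)W=0$. We claim:

$(*)$ Every $A\in\mathcal N_l$ equals $\nabla\phi(WW^T)$ for a polynomial $\phi$ on $\mathrm{Sym}(q)$ with $\phi(WW^T)\equiv0$.

The lemma follows from $(*)$. Indeed, (10) gives $Q_2W=0$, so $Q_2=\sum_{\alpha,l}u^\alpha A_{\alpha l}(W)$ with $A_{\alpha l}\in\mathcal N_l$. With the corresponding $\phi_{\alpha l}$, put
$$\Phi(u,U)=\tfrac12\sum_{\alpha,l}u^\alpha\phi_{\alpha l}(2U-uu^T/n).$$
By (11), $\Phi$ is null and the second component of $(\nabla\Phi)\circ\tau$ is $Q_2$. The first component is then $Q_1$, since both maps satisfy (10).

*Step 1: a linear map on $\mathcal N_l$.* For $V=(v,W)\in\mathbb R^{q\times n}$ put $\varphi_A(V)=v^TA(W)v$. This vanishes when $v$ lies in the column space of $W$. Such matrices are dense among those of rank less than $n$, so $\varphi_A$ vanishes on all of the latter.

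Let $\Pi$ denote averaging over $V\mapsto VO$, $O\in O(n)$. Then $\Pi\varphi_A(V)=\phi(VV^T)$ for a polynomial $\phi$, and taking $v=0$ gives $\phi(WW^T)\equiv0$. Put $A'(W)=\nabla\phi(WW^T)$. The part of $\Pi\varphi_A=\phi(vv^T+WW^T)$ of degree two in $v$ is $\varphi_{A'}$. Differentiating $\phi(WW^T)=0$ gives $A'W=0$. Thus $A\mapsto A'$ is a well-defined linear map of $\mathcal N_l$ into itself. Claim $(*)$ holds if this map is onto, so it suffices to show that it is injective.

*Step 2: $A'=0$ implies $\Pi\varphi_A=0$.* Use the Fischer inner product $[\varphi,\varphi']=(\varphi(\partial)\varphi')(0)$ on polynomials in $V$. It is invariant under orthogonal changes of variables, so $\Pi$ is an orthogonal projection. Polynomials that are homogeneous of different degrees in $v$ are orthogonal. Hence
$$[\varphi_{A'},\varphi_A]=[\Pi\varphi_A,\varphi_A]=[\Pi\varphi_A,\Pi\varphi_A].$$

*Step 3: $\Pi\varphi_A=0$ implies $A=0$.* First let $q=n$, and write $\det V=v^Tc(W)$. When $W$ has full rank, symmetry and $AW=0$ force $A=a(W)cc^T$ for a scalar $a(W)$. Thus $A_{11}c_2^2=A_{22}c_1^2$. The cofactors $c_1$ and $c_2$ are irreducible and not proportional, so $a=A_{11}/c_1^2$ is a polynomial. It is invariant, so $a(W)=\tilde a(WW^T)$ for a polynomial $\tilde a$.

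The polynomial $\varphi^*=\det(V)^2\tilde a(VV^T)$ is $O(n)$-invariant, and its part of degree two in $v$ is $\varphi_A$. Therefore
$$[\varphi_A,\varphi_A]=[\varphi_A,\varphi^*]=[\Pi\varphi_A,\varphi^*]=0.$$

For general $q\ge n$, fix $J\in\mathbb R^{q\times n}$ and put $A^J(W)=J^TA(JW)J$ for $W\in\mathbb R^{n\times(n-1)}$. This map belongs to the space $\mathcal N_l$ for dimension $n$, and $\varphi_{A^J}(V)=\varphi_A(JV)$. Hence $\Pi\varphi_{A^J}=0$, and $A^J=0$ by the first case. Taking $V=I$ gives $\varphi_A(J)=0$. Since $J$ was arbitrary, $A=0$. ∎

**Lemma 5.** *If $\delta$ is regular and $\delta\notin\mathcal S$, there is a measure $\sigma$ as in Lemma 3 with $\int\langle\delta,F_\sigma\rangle\,dz>0$.*

*Proof.* By Lemma 1, $n\le q$. For some $b$, the rule $\delta$ has a nonzero component $h$ orthogonal in $L^2(\gamma_b)$ to all $T\psi$ with Schwartz $\psi$. For $O\in\mathcal O$, the map $\psi^O(z)=\psi(zO)O^T$ satisfies $T\psi^O(z)=(T\psi)(zO)$. So $\mathcal O$ preserves the space of these rules. As $\delta$ and $\gamma_b$ are invariant, $h$ is invariant too.

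Expand $h=\sum_\alpha h_\alpha(-\partial)^\alpha\gamma_b/\gamma_b$ in Hermite polynomials, with $h_\alpha\in\mathcal E$. Then
$$\Lambda(t):=e^{-b\|t\|^2/2}\int e^{\langle t,z\rangle}h\,\gamma_b\,dz=\sum_\alpha h_\alpha t^\alpha.$$
Testing $h$ as in Lemma 1, now with $\psi_j=ve^{\langle t,z\rangle}$, shows that $\Lambda=(\Lambda_1,\Lambda_2)$ satisfies (10).

Let $Q$ consist of the terms of $\Lambda_1$ of degree at most $l+1$ and the terms of $\Lambda_2$ of degree at most $l$. Then $Q$ is invariant and satisfies (10), so Lemma 4 supplies a null $\Phi$ for it. As $l\to\infty$, $Q(-\partial)\gamma_b/\gamma_b\to h$ in $L^2(\gamma_b)$. Since $\int\langle\delta,h\rangle\gamma_b>0$, we can fix $l$ so that $\int\langle\delta,Q(-\partial)f_\theta\rangle\,dz>0$ at $\theta=(0,bI)$. This integral is continuous in $\theta$. Apply Lemma 3 with a nonzero $\chi\ge0$ supported near $(0,bI)$. ∎

**Proof of Theorem 4(a).** Let $\Phi(u,U)$ be the leading $n\times n$ minor of $2U-uu^T/n$. It is null by (11), since $W$ has $n-1$ columns. Here $Q_2$ is twice the adjugate of the leading block of $WW^T$, padded with zeros, and $Q_1=-Q_2u/n$. Neither vanishes identically. Apply Lemma 3 with a nonzero $\chi\ge0$ supported in $K_2$. Both components of $F_\sigma$ have nonzero Laplace transforms.

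Let $G$ and $H$ be the positive and negative parts of $\sigma$, divided by their common mass. Then $f_G=f_H=:f$, while both components of $\delta_G-\delta_H$ are nonzero in $L^2(f)$. Write $\|\cdot\|_f$ for the norm of $L^2(f)$, and put
$$\|\hat{\boldsymbol\theta}-\delta\|_{f,p}^2=\frac1p\sum_iE\|\hat\theta_i-\delta(Z_i)\|^2,\qquad Z_1,\dots,Z_p\overset{\rm iid}\sim f.$$
If the $\theta_i$ are drawn independently from $\pi\in\{G,H\}$, the posterior mean of $\theta_i$ is $\delta_\pi(Z_i)$. Hence
$$\int R(\hat{\boldsymbol\theta})\,d\pi^{\otimes p}=r(\pi)+\|\hat{\boldsymbol\theta}-\delta_\pi\|_{f,p}^2.\tag{12}$$
Also $\int\inf_\delta R(\delta)\,d\pi^{\otimes p}\le r(\pi)$. By the triangle inequality, the average regret is at least $\frac14\|\delta_G-\delta_H\|_f^2$ under one of the two priors. The argument applies equally to each component of the loss. ∎

**Proof of Theorem 3.** If $n>q$, Lemma 1 shows that $\mathcal S$ contains every regular rule. If $n\le q$, take $\sigma$ from the preceding proof. The functional $g\mapsto\int\langle g,F_\sigma\rangle\,dz$ is continuous on $L^2(\gamma_4)$, so it vanishes on $\mathcal S$ by Lemma 3. It does not vanish at the bounded regular rule $F_\sigma$. This proves the second assertion.

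Subclasses of $\mathcal S$ are attainable by Theorem 2(d). Conversely, let $\delta\notin\mathcal S$ be regular. Choose a conjugate prior $G_0$, with Bayes rule $\delta_0$, and put $g=\delta-\delta_0$. Taking $\nu$ large ensures that $G_0$ has a finite second moment and that $\Gamma:=2\int\|g\|^2f_{G_0}<\infty$.

Take $\sigma$ from Lemma 5. Since $G_0$ has a positive continuous density, we may scale $\sigma$ so that $|\sigma|\le G_0$. As $\delta_0=T\psi$ with polynomial $\psi$, Lemma 3 gives $\beta:=\int\langle g,F_\sigma\rangle\,dz>0$. Put $\omega=\min(1,\beta/\Gamma)$. Suppose that $\hat{\boldsymbol\theta}$ satisfies (4) for both $\delta_0$ and $\delta_0+\omega g$ along every bounded sequence. We derive a contradiction.

Let $B$ be so large that $K_B$ contains the support of $\sigma$ and $G_0(K_B)\ge\frac12$. Then $G=G_0(\cdot\mid K_B)$ and $H=G+\sigma$ are priors on $K_B$ with the same marginal density $f$. Project each $\hat\theta_i$ onto $K_B$. For parameters in $K_B$, this does not increase the loss and makes it bounded.

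Let $\pi\in\{G,H\}$ and $\delta'\in\{\delta_0,\delta_0+\omega g\}$, and draw the $\theta_i$ independently from $\pi$. By the strong law, $R(\delta')\to r(\delta',\pi)$ almost surely. By (4) and the reverse Fatou lemma, $\limsup\int R(\hat{\boldsymbol\theta})\,d\pi^{\otimes p}\le r(\delta',\pi)$. In view of (2) and (12),
$$\limsup_p\|\hat{\boldsymbol\theta}-\delta_\pi\|_{f,p}\le\|\delta'-\delta_\pi\|_f.$$
Use this with $(G,\delta_0)$ and with $(H,\delta_0+\omega g)$. Writing $v=\delta_H-\delta_G=F_\sigma/f$ and $\epsilon_B=\|\delta_0-\delta_G\|_f$, we obtain
$$\|v\|_f\le2\epsilon_B+\|v-\omega g\|_f.$$
On the other hand, $f\le2f_{G_0}$, so
$$\|v\|_f^2-\|v-\omega g\|_f^2\ge2\omega\beta-\omega^2\Gamma\ge\omega\beta.$$
Since $|\sigma|\le G$, we have $\|v\|\le\kappa_0:=\max_{\operatorname{supp}\sigma}\|\theta\|$ pointwise. The last two displays give $\omega\beta\le4\kappa_0\epsilon_B$.

The numbers $\omega$, $\beta$ and $\kappa_0$ do not depend on $B$. As $B\to\infty$, $r(\delta_0,G)\to r(G_0)$ by monotone convergence, and $\liminf r(G)\ge r(G_0)$ by Lemma 2. Thus $\epsilon_B^2=r(\delta_0,G)-r(G)\to0$, a contradiction. ∎

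## S.4 Proof of Theorem 4(b)

Let $n>q$. We write $a\lesssim b$ if $a\le(B\log p)^Cb$ with $C$ depending only on $n$ and $N$. Since $B\log p>2$, this absorbs constant factors. Put $\kappa=\max_{K_B}\|\theta\|$, so that $1\le\kappa\lesssim1$. Let $h^2(G,H)=\int(\sqrt{f_G}-\sqrt{f_H})^2$.

Let $\mathcal B=\{z:\|z\|^2\le C_0B^2\log p\}$, with $C_0$ chosen so that $P_\theta(\mathcal B^c)\le p^{-2}$ on $K_B$. By Cauchy–Schwarz,
$$\int_{\mathcal B^c}(1+\|z\|)^{2q+2}f_\theta\,dz\lesssim1/p,\qquad\theta\in K_B.\tag{13}$$

We follow the plan of Jiang and Zhang (2009): bound the regret by a Hellinger distance, then control that distance through the likelihood. Chen and Wu (2026) use polynomial approximation for the first step in the Gaussian location model. Here we must also handle the nonlocal operator $\mathcal I$ and the boundary of the cone $P_q$.

**Lemma 6.** *For priors $G,H$ on $K_B$, $\int\|\delta_G-\delta_H\|^2f_G\lesssim h^2(G,H)+1/p$.*

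*Proof.* Put $\sigma=G-H$, $w=f_G+f_H$ and $h=h(G,H)$. Then $\int f_\sigma^2/w\le2h^2$ and
$$w(\delta_G-\delta_H)=2F_\sigma-(\delta_G+\delta_H)f_\sigma.$$
By (13), $\int\|x\|^2f_\sigma^2/w\lesssim h^2+1/p$. In view of (7), it remains to bound $\int\|\mathcal IDf_\sigma\|^2/w$.

*Step 1: removing $\mathcal I$.* Cauchy–Schwarz and $\mathcal Iw\le B^qw$ give
$$\|\mathcal IDf_\sigma\|^2/w\le B^q\,\mathcal I(\|Df_\sigma\|^2/w).$$
For $l\ge q$, the image of Lebesgue measure on $\mathbb R^{q\times l}$ under $W\mapsto WW^T$ is a constant multiple of $(\det S)^{(l-q-1)/2}dS$ on $P_q$. This is the Wishart Jacobian. With $l=n-1$, it shows that $dz$ corresponds to a multiple of $(\det S)^{(n-q-2)/2}dx\,dS$. With $l=n+1$, it shows that $\int\mathcal I\phi\,dz$ is a constant multiple of $\int\phi\det S\,dz$ for $\phi\ge0$. So it suffices to prove
$$\int\frac{\|Df_\sigma\|^2}{w}\det S\,dz\lesssim h^2+1/p.\tag{14}$$
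Since $\|Df_\sigma\|\lesssim(1+\|x\|)w$, the contribution of $\mathcal B^c$ is covered by (13).

*Step 2: a local bound for $D$.* Let $d=\dim\mathcal E$. Fix a basis $b_1,\dots,b_d$ of $\mathcal E$ consisting of unit vectors whose matrix parts are positive semidefinite. For $\zeta=(x,S)$ arising from $z\in\mathcal B$ and for $s\in\mathbb C^d$, put
$$\zeta_s=(x_s,S_s)=\zeta+\eta\sum_js_jb_j.$$
Choose $\eta\in(0,1]$, with $1/\eta\lesssim1$, so that the exponent in (6) changes by at most one in modulus for all such $\zeta$, all $\theta\in K_B$ and all $\max_j|s_j|\le4$.

The entire function $\phi(s)=f_\sigma(\zeta_s)/w(\zeta)$ is then bounded by $e$ on that polydisc. Its Taylor coefficients are at most $e\,4^{-|\alpha|}$ in modulus. So its Taylor polynomial $\phi_\ell$ of degree $\ell=q+\lceil\log_2p\rceil$ satisfies $|\phi-\phi_\ell|\le e\,2^{d-\ell}$ on $[0,1]^d$.

The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$. By Markov's inequality for polynomials, its derivative of order $a$ is bounded by $(2j^2)^a\sqrt{2j+1}$. Expanding $\phi_\ell$ in products of these polynomials gives, for $|\alpha|\le q$,
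$$|\partial^\alpha\phi(0)|^2=|\partial^\alpha\phi_\ell(0)|^2\le C\ell^{2d+4q}\int_{[0,1]^d}\phi_\ell^2\lesssim\int_{[0,1]^d}\phi^2+p^{-2}.$$
The operator $D$ has constant coefficients and order at most $q$, and $w(\zeta_s)\le e\,w(\zeta)$. Hence
$$\frac{\|Df_\sigma\|^2}{w}(\zeta)\lesssim\int_{[0,1]^d}\frac{f_\sigma^2}{w}(\zeta_s)\,ds+\frac{w(\zeta)}{p^2}.\tag{15}$$

*Step 3: integration.* For $s\in[0,1]^d$, our choice of basis gives $S_s\succeq S$. Also $\det S_s\lesssim1$. Thus
$$(\det S)^{(n-q)/2}\le(\det S_s)^{(n-q)/2}\lesssim(\det S_s)^{(n-q-2)/2}.$$
Integrate (15) over these $\zeta$ against $(\det S)^{(n-q)/2}dx\,dS$. For fixed $s$, the map $\zeta\mapsto\zeta_s$ is a translation that sends $\mathbb R^q\times P_q$ into itself. So the first term contributes $\lesssim\int f_\sigma^2/w\,dz\le2h^2$. The second contributes $\lesssim p^{-2}$. This proves (14). ∎

**Lemma 7.** *There is a finite set $\mathcal G$ of priors on $K_B$, with $\log|\mathcal G|\lesssim1$, such that for every prior $G$ on $K_B$ some $H\in\mathcal G$ satisfies*
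$$f_G\le(1+1/p)f_H\quad\text{and}\quad\|\delta_G-\delta_H\|\le1/p\qquad\text{on }\mathcal B.$$

*Proof.* Choose $1\le a\lesssim1$ with $|\log f_\theta(z)|\le a$ on $K_B\times\mathcal B$, and put $\epsilon=e^{-a}/(2\kappa p)$. Both conclusions hold if $(f_G,F_G)$ and $(f_H,F_H)$ are within $\epsilon$ in the supremum norm on $\mathcal B$.

The function $\log f_\theta$ is quadratic in $z$. On $[-a,a]$, the Taylor polynomial of $\exp$ of degree $\ell\ge e^2a$ has error at most $e^{a-\ell}$. So, for some $\ell\lesssim1$, every pair $(f_G,F_G)$ is within $\epsilon/4$ of a polynomial map of degree at most $2\ell$. These maps lie in a ball of radius $3\kappa e^a$ in a normed space of dimension $d'\lesssim1$.

Let $\mathcal G$ be a maximal family of priors whose pairs are more than $\epsilon$ apart. Their polynomial approximations are $\epsilon/2$-separated, and a volume comparison gives $\log|\mathcal G|\le d'\log(1+12\kappa e^a/\epsilon)\lesssim1$. ∎

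**Proof of Theorem 4(b).** A measurable maximizer $\widehat G$ exists because the likelihood is jointly continuous and the priors on $K_B$ form a compact metric space. Write $G=G_p$ and $s=\log(p|\mathcal G|)\lesssim1$. We use three events.

First, with probability at least $1-1/p$, all $Z_i$ lie in $\mathcal B$.

Second, for fixed $H$, independence and the arithmetic–geometric mean inequality give, as in Zhang (2009),
$$E\prod_i\sqrt{\frac{f_H}{f_G}(Z_i)}\le\Big(\int\sqrt{f_Hf_G}\Big)^p\le e^{-ph^2(G,H)/2}.$$
So with probability at least $1-\sqrt e/p$, every $H\in\mathcal G$ with $\prod_i(f_H/f_G)(Z_i)\ge e^{-1}$ has $h^2(G,H)\le2s/p$.

Third, put $\Delta_H=\int\|\delta_H-\delta_G\|^2f_G$ and
$$\xi_i=\|\delta_H(Z_i)-\theta_i\|^2-\|\delta_G(Z_i)-\theta_i\|^2.$$
By (2), $p^{-1}\sum_iE\xi_i=\Delta_H$. Also $|\xi_i|\le4\kappa\|(\delta_H-\delta_G)(Z_i)\|\le8\kappa^2$, so $p^{-1}\sum_iE\xi_i^2\le16\kappa^2\Delta_H$. Bernstein's inequality and a union bound show that, with probability at least $1-1/p$,
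$$L(\delta_H)-L(\delta_G)\le2\Delta_H+C\kappa^2s/p\qquad\text{for all }H\in\mathcal G.$$

On the intersection of these events, let $H\in\mathcal G$ approximate $\widehat G$ as in Lemma 7. Then
$$\prod_if_H(Z_i)\ge e^{-1}\prod_if_{\widehat G}(Z_i)\ge e^{-1}\prod_if_G(Z_i).$$
Thus $h^2(G,H)\lesssim1/p$, and Lemma 6 gives $\Delta_H\lesssim1/p$. Since $L(\hat{\boldsymbol\theta})\le L(\delta_H)+4\kappa/p$, we get $L(\hat{\boldsymbol\theta})-L(\delta_G)\lesssim1/p$. Outside these events the loss is at most $4\kappa^2$. Taking expectations and using $R(\delta_G)=\inf_\delta R(\delta)$ proves the upper bound.

For the lower bound, let all $\theta_i$ equal $(0,I)$, or let all of them equal $((np)^{-1/2}e_1,I)$. In each case a constant rule has zero risk. The Kullback–Leibler divergence between the two laws of the data is $1/2$. Le Cam's two-point bound shows that every estimator has risk at least $c/p$ in one of the two cases. ∎
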